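# When Is the Penalty Method for Set Exclusion Constraints a Complete Path Planner?

Claude

*Autonomous unpublished manuscript*

## Abstract

A penalty method for obstacle avoidance starts from a path through the obstacles and may remain stuck inside them. This paper asks whether the inequalities describing the obstacles can be chosen so that this never happens. We consider a velocity-controlled point in $\mathbb R^d$, $d\ge2$, with quadratic cost, no input bounds, and bounded obstacles with disjoint closures. Each inner solve is assumed to descend to a second-order stationary path. For convex polytopes and ellipsoids, the usual product cost suffices. For smooth obstacles with connected free space and $d\neq4$, suitable inequalities exist if and only if every path through an obstacle can be deformed, within that obstacle and with fixed endpoints, into its boundary. This always holds in the plane. In three dimensions it holds exactly for handlebodies, so a ball with a knotted tunnel has no suitable description. The positive results extend, uniformly in small sampling times, to a double integrator with small acceleration weight and large terminal weight.

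*Key words:* Obstacle avoidance, Penalty methods, Global convergence, Optimal control, Morse functions

## 1 Introduction

An obstacle $\{h_1>0,\dots,h_m>0\}$ can be excluded from a motion planning problem by requiring the product $\prod_j[h_j]_+$ to vanish [13]. Hermans, Pipeleers and Patrinos [5] penalize the square of this product and prove stationarity of the limit points. Feasibility of a limit point is either assumed there or deduced from a constraint qualification at that point. This leaves open whether a usable path is found. The iterates might stay inside an obstacle, jump across it between two samples, or stop behind it. The experiments in [4,5] suggest that raising the penalty gradually helps, and [4] explains this informally by the path sliding off the obstacle. Since a set has many descriptions, each with its own penalty, it is natural to ask for which obstacles some description forces this sliding.

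In the literature on trajectory optimization, collisions are often measured by signed distances [14,16]. Such methods can stop at infeasible points, as illustrated for a U-shaped obstacle in [12]. Convergence to local solutions on a fixed time grid is proved in [9]. Global guarantees have been obtained by adding a graph or grid search [1,10]. The closest results in spirit concern navigation functions [6,11], where a large exponent removes the spurious minima of a potential on the free space. We borrow the idea of a large exponent. Here, however, the potential lives inside the obstacles and the minima to be removed are paths, which leads to a topological obstruction.

### 1.1 Contributions

The results concern a velocity-controlled point without input bounds, obstacles with disjoint closures, and an inner solver that descends to second-order stationary paths. Theorem 9 shows that a condition on each separate obstacle makes every run approach collision-free paths. For a small initial penalty, their cost is within a constant factor of the global optimum. Theorem 10 verifies the condition for convex polytopes and ellipsoids, and for a class of nonconvex obstacles after repeating their inequalities. Theorem 12 determines, for $d\ne4$ and connected free space, exactly which smooth obstacles have descriptions that make the method complete. Theorem 14 treats sampling, small inertia and inexact solves. To our knowledge, neither this guarantee nor the obstruction has appeared before.

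Several tools are classical. Variations along parallel normal fields, and their link to the relative fundamental group, appear in the work of Frankel [2] and Lawson [8]. We combine them with the reparametrization underlying the Jacobi–Maupertuis principle. The construction of trapped local minimizers is in the spirit of Kohn and Sternberg [7].

Section 2 sets up the problem and the method. Section 3 proves the results in continuous time, Section 4 transfers them to a sampled problem, and Section 5 lists what remains open.

### 1.2 Notation

We write $[t]_+=\max(t,0)$ and $|\cdot|$ for the Euclidean norm. The index of a nondegenerate critical point is the number of negative eigenvalues of the Hessian. Throughout, $d\ge2$.

## 2 Methodology

This section introduces the obstacle descriptions, the penalty method, and the condition on a single obstacle that will guarantee convergence.

### 2.1 Optimization problem

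**Definition 1** *A description is a list $h_1,\dots,h_m\in C^2(\mathbb R^d)$ such that $O=\{x:h_j(x)>0\ \forall j\}$ is nonempty. Its cost is $f=\prod_j[h_j]_+$. It is regular if $\{x:h_j(x)\ge0\ \forall j\}$ is compact and, at each point $x$ of this set, some vector $z$ satisfies $\nabla h_j(x)\cdot z>0$ for all $j$ with $h_j(x)=0$.*

For a regular description, this compact set equals $\bar O$. Repeating each inequality $K$ times preserves regularity and gives the cost $f^K$.

A *scene* consists of a start $a\neq0$, the destination $0$, and regularly described obstacles $O_1,\dots,O_n$ with costs $\psi_1,\dots,\psi_n$. The closures $\bar O_i$ are pairwise disjoint and contain neither $a$ nor $0$. Put $\psi=\sum_i\psi_i$, fix $Q\succeq0$, and let
$$\mathcal P=\{q\in H^1([0,1],\mathbb R^d):q(0)=a,\ q(1)=0\}.$$
The planning problem is
$$\underset{q\in\mathcal P}{\text{minimize}}\quad \ell(q)=\tfrac12\int_0^1|\dot q|^2+q^\top Qq\,dt,\qquad\text{subject to}\quad\psi(q(t))=0\ \ \forall t.\tag{1}$$

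To track constants, call a regular description together with a compact neighbourhood $U$ of $\bar O$ a *model*. A scene is *built from* a finite family of models if:

- each $O_i$ is described by the functions $h_j\circ T_i$ of some model, where $T_i(q)=R_i(q-c_i)/D_i$ with $R_i$ orthogonal and $D_i>0$;
- the corresponding sets $T_i^{-1}(U)$ are pairwise disjoint and miss $a$ and $0$.

Every scene is built from its own obstacles, so this is no restriction. From now on, $m$ is the largest number of inequalities in a model. Unless stated otherwise, constants $C$ and those in $\mathcal O(\cdot)$ depend only on the models, on $\|Q\|$, and on the factor $\omega$ below. They do not depend on the number, sizes or positions of the obstacles.

Let $W=\frac12\psi^2=\frac12\sum_i\psi_i^2$. This function has a Lipschitz continuous gradient.

**Lemma 2** *For each model there is a smooth vector field $Z$, supported in $U$, such that on $O$*
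$$Z\cdot\nabla\log f\ge\frac1{\min_jh_j}-C\qquad\text{and}\qquad Z\cdot\nabla\log f\ge f^{-1/m}-C.\tag{2}$$
*For each scene there is a smooth, compactly supported field $\mathcal Z$ with*
$$\mathcal Z(a)=\mathcal Z(0)=0,\qquad\|D\mathcal Z\|\le C,\qquad\mathcal Z\cdot\nabla W\ge\psi^{2-1/m}-C\psi^2.\tag{3}$$

PROOF. Scale the vectors of Definition 1 and glue them by a partition of unity, so that $\nabla h_j\cdot Z\ge2$ on $\bar O\cap\{h_j=0\}$. By compactness, $\nabla h_j\cdot Z\ge1$ on $\bar O\cap\{h_j\le\delta\}$ for some $\delta>0$. The identity $\nabla\log f=\sum_j\nabla h_j/h_j$ now gives the first inequality in (2). The second follows because the minimum of the $h_j$ is at most their geometric mean. For (3), take $\mathcal Z=\sum_iD_iR_i^\top Z\circ T_i$, using the field of the appropriate model in each term. $\square$

### 2.2 Penalty method

The penalized cost is
$$\mathcal L_\mu(q)=\ell(q)+p_\mu(q),\qquad p_\mu(q)=\mu\int_0^1W(q)\,dt.$$
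As in [5], let $\tilde\psi_i$ be the product of the boundary functions of $O_i$ without the operators $[\cdot]_+$. Define $\nabla^2W=\nabla^2(\frac12\tilde\psi_i^2)$ on $\bar O_i$, and $\nabla^2W=0$ elsewhere. This matrix is bounded, and it is positive semidefinite on $\partial O_i$. Hence $(q,z)\mapsto z^\top\nabla^2W(q)z$ is upper semicontinuous.

**Definition 3** *A path $q\in\mathcal P$ is stable for $\mu$ if*
$$\ddot q=Qq+\mu\nabla W(q),\tag{4}$$
$$\int_0^1|\dot\eta|^2+\eta^\top\big(Q+\mu\nabla^2W(q)\big)\eta\,dt\ge0\qquad\forall\eta\in H_0^1.\tag{5}$$

Every local minimizer of $\mathcal L_\mu$ is stable. Indeed, near $\bar O_i$ the function $\frac12\tilde\psi_i^2$ majorizes $W$, and on $\bar O_i$ the two agree to first order. Thus (5) follows by applying Fatou's lemma to the second-order difference quotients.

**Algorithm 1** Penalty method for problem (1)

> **Input:** $q^0\in\mathcal P$, $\mu^1>0$, $\omega>1$
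> 1: **for** $\nu=1,2,\dots$ **do**
> 2: Find $q^\nu$, stable for $\mu^\nu$, with $\mathcal L_{\mu^\nu}(q^\nu)\le\mathcal L_{\mu^\nu}(q^{\nu-1})$.
> 3: $\mu^{\nu+1}\leftarrow\omega\mu^\nu$
> 4: **end for**

This is the outer loop of [5], with descent and second-order stationarity required of the inner solver. Any sequence it can generate is called a *run*.

**Definition 4** *The method is complete for a scene if $\max_t\psi(q^\nu(t))\to0$ along every run, for all $q^0$, $\mu^1$ and $\omega$.*

### 2.3 Traps

Let $x(s)$ be a $C^2$ curve with $x'\ne0$. A *parallel normal* is a solution of
$$e'=-\kappa x',\qquad\kappa=\frac{e\cdot x''}{|x'|^2},$$
where $e(0)$ is a unit vector orthogonal to $x'(0)$. Both properties then hold for all $s$.

**Definition 5** *A trap of a description is a solution $x:\mathbb R\to O$ of*
$$x''=f\nabla f(x),\qquad|x'|=f(x),$$
*such that $f(x(s))$ is maximal at $s=0$ and*
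$$\int_{\mathbb R}\phi'^2+f^2\,\big(e^\top\nabla^2\log f\,e\big)\,\phi^2\,ds\ge0\tag{6}$$
*for every parallel normal $e$ and every compactly supported Lipschitz function $\phi$. A regular description without traps is trap-free.*

This property involves neither the other obstacles nor the endpoints.

## 3 Convergence results

This section first shows that trap-free descriptions make the method complete. It then constructs such descriptions and identifies the obstacles for which completeness is impossible.

### 3.1 Completeness

For a path $q$ and a penalty parameter $\mu$, write $\ell=\ell(q)$ and $\theta=\sqrt{\ell/\mu}$.

**Lemma 6** *If $q\in\mathcal P$ satisfies (4), then $0\le|\dot q|^2-\mu\psi(q)^2\le C\ell$ on $[0,1]$. In particular, $p_\mu(q)\le\ell$.*

PROOF. The quantity $|\dot q|^2-q^\top Qq-\mu\psi^2$ is constant. It is nonnegative at $t=1$, and its average is at most $2\ell$. Finally, $|q(t)|^2\le\int|\dot q|^2\le2\ell$, so $0\le q^\top Qq\le C\ell$. $\square$

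Suppose that a stable path meets $O_i$, whose model has obstacle $O$ and cost $f$. Since $0\notin T_i^{-1}(U)$ and $|q|^2\le2\ell$, we have $D_i\le C\sqrt\ell$. Rescale by
$$\lambda=\sqrt\mu/D_i,\qquad x(s)=T_i(q(s/\lambda)),\qquad B=\lambda^{-2}R_i\big(Q+\mu\nabla^2W(q)\big)R_i^\top.$$
Then
$$\lambda^{-1}\le C\theta,\qquad\int_0^\lambda|x'|^2ds\le2\theta^2\lambda,\tag{7}$$
and, whenever $x(s)\in O$,
$$\begin{gathered}x''=f\nabla f+\mathcal O(\theta^2),\qquad|x'|^2=f^2+\mathcal O(\theta^2),\\ B=2\nabla f\nabla f^\top+f^2\nabla^2\log f+\mathcal O(\theta^2).\end{gathered}\tag{8}$$
By (5), the form $I(\zeta,\eta)=\int_0^\lambda\zeta'\cdot\eta'+\zeta^\top B\eta\,ds$ is positive semidefinite on $H^1_0$.

Moreover, $x'''=Bx'$ almost everywhere on $[0,\lambda]$. To see this, note that $\nabla W=\nabla(\frac12\tilde\psi_j^2)$ on each $\bar O_j$, and that Lipschitz functions of time which agree on a set have equal derivatives almost everywhere on it.

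**Lemma 7** *Let the models be trap-free. For each $\delta>0$ there is $\theta_0\in(0,1]$, depending only on $\delta$, the models and $\|Q\|$, such that every stable path with $\theta\le\theta_0$ satisfies $\max_t\psi(q(t))\le\delta$.*

PROOF. Otherwise there are scenes and stable paths with $\theta_k\to0$ whose rescalings $x_k$, for one fixed model, satisfy $\max f(x_k)>\delta$. Shift time so that this maximum is attained at $s=0$. Along a subsequence, $(x_k(0),x_k'(0))$ converges. Let $x$ solve $x''=\nabla(\frac12f^2)(x)$ with the limiting initial data.

By (8) and conservation of energy, $|x'|=f(x)$. Hence $|(f\circ x)'|\le Cf(x)$, so $x$ never leaves $O$. By (8) and Gronwall's inequality, $x_k\to x$ in $C^2$ on compact intervals. Each such interval eventually belongs to the domain of $x_k$, because $x_k$ is outside $O$ at both ends of its domain. In particular, $f\circ x$ is maximal at $0$.

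Fix $\phi$ and a parallel normal $e$ of $x$. Choose parallel normals $e_k$ of $x_k$ with $e_k(0)\to e(0)$. They converge uniformly to $e$ on the support of $\phi$. We omit the index $k$ in the following computation.

For a scalar function $\beta\in H_0^1$ and any $\zeta\in H_0^1$, integration by parts and $x'''=Bx'$ give
$$I(\zeta,\beta x')=\int\beta'\,(\zeta'\cdot x'-\zeta\cdot x'')\,ds.$$
Therefore
$$I(\beta x',\beta x')=\int\beta'^2|x'|^2,\qquad I(\phi e,\beta x')=-2\int\beta'\kappa\phi|x'|^2.$$
Since $|(\phi e)'|^2=\phi'^2+\kappa^2|x'|^2\phi^2$, the variation $\phi e+\beta x'$ yields
$$0\le\int\phi'^2+\big(e^\top Be-3\kappa^2|x'|^2\big)\phi^2\,ds+\int|x'|^2(\beta'-2\kappa\phi)^2ds.\tag{9}$$
Choose $\beta'=2\kappa\phi-\frac2\lambda\int\kappa\phi$, which has mean zero. By (7), the last integral in (9) is at most $8\theta^2\lambda^{-1}(\int\kappa\phi)^2$, which tends to zero.

By (8), $\kappa^2|x'|^2\to(e\cdot\nabla f)^2$ on the support of $\phi$. The coefficient of $\phi^2$ in (9) thus tends to
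$$f^2e^\top\nabla^2\log f\,e-(e\cdot\nabla f)^2.$$
This implies (6). Hence $x$ is a trap, a contradiction. $\square$

**Lemma 8** *If the models are trap-free, every stable path satisfies*
$$\max_t\psi(q(t))^2\le C\theta,\qquad p_\mu(q)\le C\theta^{1/(2m)}\ell.$$

PROOF. Consider a rescaled path and a maximal interval $J$ on which $f(x)>\theta$. On $J$ we have $|x'|\le Cf$ by (8). By (2) and (8),
$$(x'\cdot Z(x))'\ge f^2(f^{-1/m}-C_1)\quad\text{on }J,$$
with $C_1$ independent of $\theta$. Apply Lemma 7 with $\delta=(C_1+1)^{-m}$.

If $\theta\le\theta_0$, the right-hand side is at least $f^2$. At both ends of $J$ we have $f=\theta$ and $|x'\cdot Z|\le C\theta$. Thus $\int_Jf^2\le C\theta$. Since $|(f^2)'|\le Cf^2$ on $J$, it follows that $f^2\le\theta^2+C\theta$. This proves the first bound for $\theta\le\theta_0$. For $\theta>\theta_0$ it holds because $\psi\le C$.

Next, multiply (4) by $\mathcal Z(q)$ and integrate by parts. From (3), $|\mathcal Z(q)|\le C|q|$ and Lemma 6,
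$$\mu\int\psi^{2-1/m}\le C\mu\int\psi^2-\int\big(\dot q^\top D\mathcal Z\,\dot q+\mathcal Z^\top Qq\big)\le C\ell.$$
Hence $p_\mu(q)\le C\ell\max_t\psi^{1/m}$, which gives the second bound. $\square$

Let $\ell_0=\min_{\mathcal P}\ell$ be the optimal cost without obstacles, and put
$$G=\max|\nabla W|,\qquad M=\max\{\mu^1,\ \ell_0+\tfrac12(\mu^1G)^2\}.$$

**Theorem 9** *Let the scene be built from trap-free models. There is $C_0$, depending only on the models, $\|Q\|$ and $\omega$, such that every finite or infinite run satisfies*
$$\mathcal L_{\mu^\nu}(q^\nu)\le C_0M,\qquad\max_t\psi(q^\nu(t))\le C_0(M/\mu^\nu)^{1/4}.$$
*In particular, the method is complete. Every infinite run has uniform limit points, and all of them are feasible for (1). If $\mu^1\le\min\{\ell_0,\sqrt{\ell_0}/G\}$, their cost is at most $2C_0$ times the optimal value of (1).*

PROOF. Let $\hat q$ minimize $\ell$ over $\mathcal P$, and put $\eta=q^1-\hat q$. Then $\ell(q^1)=\ell_0+\ell(\eta)$. By (4),
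$$2\ell(\eta)=-\mu^1\int\nabla W(q^1)\cdot\eta\le\mu^1G\sqrt{2\ell(\eta)}.$$
Thus $\ell(q^1)\le M$.

Write $V_\nu=\ell_\nu+p_\nu$ for the penalized cost of $q^\nu$, and let $y_\nu=V_\nu/\mu^\nu$. The descent condition reads
$$V_{\nu+1}\le V_\nu+(\omega-1)p_\nu.\tag{10}$$
We use three bounds on $p_\nu$.

First, $p_\nu\le C\mu^\nu$, so $V_\nu\le M+C\mu^\nu$. Let $\nu_1$ be the first index with $\mu^{\nu_1}\ge M$. Then $\mu^{\nu_1}\le\omega M$, so $V_\nu\le CM$ for $\nu\le\nu_1$, and $y_{\nu_1}\le C$.

Second, $p_\nu\le V_\nu/2$ by Lemma 6. Hence $y_{\nu+1}\le\frac{1+\omega}{2\omega}y_\nu$, so $y_\nu$ decays geometrically.

Third, Lemma 8 and (10) give
$$V_{\nu+1}\le\big(1+Cy_\nu^{1/(4m)}\big)V_\nu.$$
The product of these factors over $\nu\ge\nu_1$ is at most $C$. This proves the cost bound, and Lemma 8 then gives the bound on $\psi$.

The run is bounded in $H^1$, which embeds compactly in the continuous functions. The remaining claims follow from weak lower semicontinuity of $\ell$, since the condition on $\mu^1$ gives $M\le2\ell_0$. $\square$

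### 3.2 Trap-free descriptions

**Theorem 10** *Let $f$ be the cost of a regular description.*

*(a) If $\nabla^2\log f\prec0$ on $O$, the description is trap-free. This covers every description of a bounded obstacle by affine or concave quadratic functions.*

*(b) Suppose that every critical point of $f$ in $O$ is nondegenerate and has index at least two. Then, for all sufficiently large $K$, repeating each inequality $K$ times gives a trap-free description.*

PROOF. (a) Insert $\phi=[1-|s|/T]_+$ in (6). The first term integrates to $2/T$. The integral of the second term is negative and decreasing in $T$. So (6) fails for large $T$.

For affine or concave quadratic $h_j$, regularity follows by taking $z$ to point towards a point of $O$. Moreover,
$$-\nabla^2\log f=\sum_j\left(\frac{\nabla h_j\nabla h_j^\top}{h_j^2}-\frac{\nabla^2h_j}{h_j}\right)\succeq0.$$
A null vector would make every $h_j$ constant along a line, which is impossible for bounded $O$.

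(b) Put $w=\log f$, and suppose that $f^K$ has a trap $x_K$ for arbitrarily large $K$. Then $x_K''=Kf^{2K}\nabla w$ and $|x_K'|=f^K$. The condition $(w\circ x_K)''(0)\le0$ gives
$$K|\nabla w|^2\le\|\nabla^2w\|\quad\text{at }x_K(0).\tag{11}$$
Near $\partial O$ we have $\|\nabla^2w\|\le C(\min_jh_j)^{-2}$, while (2) gives $|\nabla w|\ge(C\min_jh_j)^{-1}$. So for large $K$, the point $x_K(0)$ lies in a fixed compact subset of $O$, and (11) gives $|\nabla w(x_K(0))|\le CK^{-1/2}$.

Along a subsequence, $x_K(0)$ therefore tends to a critical point $z$. Nondegeneracy gives $|x_K(0)-z|\le CK^{-1/2}$. With $F_K=f(x_K(0))^K$, define
$$y_K(s)=\sqrt K\Big(x_K\big(s/(F_K\sqrt K)\big)-z\Big),\qquad g_K(y)=\frac{f(z+y/\sqrt K)^K}{F_K}.$$
The conditions of Definition 5 are invariant under this scaling. They thus hold for $y_K$ and $g_K$, and $|y_K'|\le1$.

Pass to a subsequence with $y_K(0)\to y_0$, and put $A=\nabla^2w(z)$. Then
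$$g_K(y)\to g(y)=\exp\big(\tfrac12y^\top Ay-\tfrac12y_0^\top Ay_0\big)$$
locally in $C^2$. Hence $y_K$ converges locally in $C^2$ to an entire solution of
$$y''=g^2Ay,\qquad|y'|=g\le1,$$
which satisfies (6) with $g$ in place of $f$.

Let $\zeta$ be the coordinate of $y$ along an eigenvector of $A$ with eigenvalue $\alpha>0$. Then $\zeta''=\alpha g^2\zeta$. If $\zeta\not\equiv0$, then $\zeta\zeta'\neq0$ at some time $s_0$. After reversing sign or time, both factors are positive at $s_0$, and both increase afterwards. It follows that $g\ge\zeta'(s_0)$ for $s\ge s_0$, so $\zeta''$ is bounded below by a positive constant. This contradicts $|y'|\le1$.

Thus $y$ stays in the negative eigenspace of $A$, which has dimension at least two. A parallel normal that starts in this subspace remains in it, so $e^\top\nabla^2\log g\,e=e^\top Ae<0$. The test functions from (a) now contradict (6). $\square$

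For example, the crescent $\{x_2>x_1^2,\ x_2<1+x_1^2/2\}$ of [4] satisfies (b). Its only critical point is the nondegenerate maximum $(0,\frac12)$.

**Remark 11** *Both the choice of cost and the disjointness matter. Let $d=2$, $Q=0$ and $a=(-6,0)$. Suppose that $W(q_1,q_2)\ge W(q_1,0)$ whenever $|q_2|\le0.1$. Projection onto the first axis then does not increase $\mathcal L_\mu$ for paths in this strip. So the minimizers among paths on the axis are local minimizers, satisfy the descent condition, and pass through $c=(-3,0)$ for every $\mu$.*

*This happens for the rectangle $c+(-1,1)\times(-2,2)$ if the product cost is replaced by the penetration depth, which is independent of $q_2$ in the strip. It also happens for two overlapping unit discs centred at $c\pm(0,\frac34)$, with their usual quadratic descriptions and $W=\frac12(\psi_1^2+\psi_2^2)$. There the inequality holds because $s\mapsto[b-s^2]_+^2$ is convex for $s\ge1/\sqrt3$ when $b\le1$.*

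### 3.3 Which obstacles can be described suitably

Call a path in $\bar O$ with endpoints on $\partial O$ *essential* if it cannot be deformed within $\bar O$, with fixed endpoints, to a path in $\partial O$. For connected $O$, the absence of essential paths means that the pair $(\bar O,\partial O)$ is 1-connected.

**Theorem 12** *Let $O_1,\dots,O_n$ be the interiors of pairwise disjoint, compact, connected, smooth $d$-dimensional submanifolds of $\mathbb R^d$. Assume that the complement of their closures is connected and contains $a$ and $0$.*

*(a) Suppose that some $\bar O_i$ contains an essential path. Then, for all regular descriptions, all $\omega$ and all sufficiently large $\mu^1$, there is a run of local minimizers with $\inf_\nu\max_t\psi(q^\nu(t))>0$.*

*(b) If $d\ne4$ and no $\bar O_i$ contains an essential path, then each $O_i$ has a trap-free description.*

*Hence, for $d\neq4$, regular descriptions making the method complete exist if and only if there are no essential paths. This condition always holds for $d=2$. For $d=3$, it holds if and only if every $\bar O_i$ is a handlebody.*

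PROOF. (a) Let $O=O_i$. Fix a two-sided collar $\partial O\times[-2,2]$, with negative side in $O$, that misses $a$, $0$ and the other obstacles. Let $O^+$ be the union of $O$ and the collar. In the universal cover of $O^+$, call the components of the preimage of the collar *sheets*. A path is essential exactly when its lifts join different sheets.

A *visit* of $q\in\mathcal P$ is its restriction to the closure of a component of $q^{-1}(O)$. All but finitely many visits stay in the collar, and such visits are not essential. Consider a subpath in $O^+$ with endpoints outside $O$. Its lift ends in the sheet where it started if the subpath contains no essential visit. It ends in a different sheet if the subpath contains exactly one.

Let $\mathcal C$ be the set of paths with at least one essential visit. It is nonempty, since an essential path can be smoothed and joined to $a$ and $0$ through the free space. We need two properties of $\mathcal C$.

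First, $\mathcal C$ is closed under uniform convergence. Along a subsequence, the time intervals of essential visits converge. The restriction of the limit path to the limit interval lies in $\bar O$ and has its endpoints on $\partial O$. Uniformly close paths have close lifts, so its lift joins different sheets. It therefore contains an essential visit.

Second, a path with exactly one essential visit is interior to $\mathcal C$. Extend this visit to a maximal interval on which the path lies in $O\cup(\partial O\times[0,1])$. The lift over this interval joins different sheets. On the same interval, every uniformly close path stays in $O^+$, has endpoints outside $O$, and has a lift joining the same two sheets. So it belongs to $\mathcal C$.

Let $\sigma$ be the infimum of $\int\psi(q)|\dot q|\,dt$ over all essential visits. Each of them crosses $\partial O\times[-2,-1]$, where $\psi$ is bounded away from zero. Hence $\sigma>0$. Since $\mathcal L_\mu(q)\ge\sqrt\mu\int\psi|\dot q|$, a path with two essential visits costs at least $2\sigma\sqrt\mu$.

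Now take an essential visit with $\int\psi|\dot q|<\frac32\sigma$, and join it to $a$ and $0$ through the free space. Let $\Lambda$ be the length of the resulting curve. Traverse it at speed $\sqrt\mu\,\psi+\Lambda$, which takes time at most one, and then wait at $0$. This path belongs to $\mathcal C$ and satisfies
$$\tfrac12\int|\dot q|^2+\mu\psi^2\,dt\le\int|\dot q|^2dt\le\tfrac32\sigma\sqrt\mu+\Lambda^2.$$
Its state cost is bounded independently of $\mu$.

By the first property and the direct method, $\mathcal L_\mu$ has a minimizer over $\mathcal C$. For large $\mu$, the two cost estimates show that it has exactly one essential visit. By the second property, it is a local minimizer over $\mathcal P$. As $\mathcal C$ does not depend on $\mu$, these minimizers satisfy the descent condition and form a run. All of them cross $\partial O\times[-2,-1]$.

(b) Let $O=O_i$. It suffices to find a Morse function $h\ge0$ on $\bar O$ that vanishes exactly on $\partial O$, has no critical points there, and has only critical points of index at least two. Extended to be negative outside $\bar O$, it is a regular description to which Theorem 10(b) applies. Such a function exists whenever $\bar O$ has a handle decomposition relative to $\partial O$ without handles of index zero or one.

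For $d=2$, connectedness of the free space makes $\bar O$ a disc. A disc has no essential paths and has such a decomposition with one 2-handle.

For $d\ge5$, we use Wall's theorem [15]: if $X$ is a compact connected smooth $d$-manifold and $(X,\partial X)$ is $k$-connected with $k\le d-4$, then $X$ has a handle decomposition relative to $\partial X$ without handles of index at most $k$. Take $k=1$.

For $d=3$, a handlebody has a relative decomposition with 2-handles and one 3-handle, and hence has no essential paths. The converse is classical, and we recall the argument, using standard theorems of 3-manifold topology [3]. Without essential paths, $\partial O$ is connected and $\pi_1(\partial O)\to\pi_1(\bar O)$ is onto. If $\partial O$ is a sphere, then $\bar O$ is a ball by Alexander's theorem. Otherwise the map on first homology has a kernel by duality, so the surjection on $\pi_1$ is not injective. The loop theorem provides a compressing disc. Cutting along it gives one or two domains with connected boundaries of smaller genus. By van Kampen's theorem, their fundamental groups are free factors of $\pi_1(\bar O)$, and surjectivity from the boundary passes to each piece. Induction on the genus shows that $\bar O$ is a handlebody.

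The final equivalence follows from (a), (b) and Theorem 9. $\square$

**Remark 13** *Solid tori have trap-free descriptions, however they are knotted or linked. A ball with a trefoil-shaped tunnel has none, since its boundary is a torus and its fundamental group is nonabelian. Part (a) concerns large initial penalties. It does not assert that runs started with a small $\mu^1$ are trapped.*

## 4 Application: Model Predictive Control

This section considers a single sampled optimal control problem of the kind solved in model predictive control. A cost bound that is uniform in the discretization prevents both jumping across an obstacle and stopping behind it.

### 4.1 Optimal control problem

Let $t_s=1/N$ and consider
$$q_{k+1}=q_k+t_sv_k,\qquad v_{k+1}=v_k+t_su_k,\qquad q_0=a,\quad v_0=0,$$
with unconstrained inputs $u_0,\dots,u_{N-2}$. These inputs correspond bijectively to $q_2,\dots,q_N$. Write $(\Delta z)_k=(z_{k+1}-z_k)/t_s$ and $\langle z,z'\rangle=t_s\sum_kz_k\cdot z_k'$, with associated norm $\|\cdot\|$. For $r\ge0$ and $\rho>0$, put
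$$\mathcal A(q,\eta)=\langle\Delta q,\Delta\eta\rangle+r\langle\Delta^2q,\Delta^2\eta\rangle+\langle q,Q\eta\rangle+\rho\,q_N\cdot\eta_N.$$
The problem is to minimize $\frac12\mathcal A(q,q)$ subject to $\psi(q_k)=0$ for all $k$. The case $r=0$ is velocity control. The penalized cost is
$$\mathcal L^N_\mu(q)=\tfrac12\mathcal A(q,q)+\tfrac\mu2\|\psi(q)\|^2.$$

An *$\varepsilon$-run* satisfies the descent condition of Algorithm 1 for $\mathcal L^N_\mu$. In place of stability, each iterate satisfies
$$|\mathcal A(q,\eta)+\mu\langle\nabla W(q),\eta\rangle|\le\varepsilon\|\Delta\eta\|,\tag{12a}$$
$$\mathcal A(\eta,\eta)+\mu\langle\eta,\nabla^2W(q)\eta\rangle\ge-\varepsilon\|\Delta\eta\|^2\tag{12b}$$
for all $\eta$ with $\eta_0=\eta_1=0$.

### 4.2 Uniform guarantee

**Theorem 14** *Fix a scene with trap-free descriptions, as well as $Q$, $\omega$ and $\mu^1$. Let $\bar V=2C_0M$, with $C_0$ and $M$ as in Theorem 9. There are $\delta,C'>0$, depending only on these data, such that the following holds. If $t_s,r,1/\rho,\varepsilon\le\delta$, then every $\varepsilon$-run, from any initial guess, satisfies $\mathcal L^N_{\mu^\nu}(q^\nu)\le\bar V$ for all $\nu\ge1$, and*
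$$\max_k\psi(q_k^\nu)\le C'(\mu^\nu)^{-1/4},\qquad\max_k|q^\nu_{k+1}-q_k^\nu|\le\sqrt{2\bar Vt_s},\qquad|q_N^\nu|\le\sqrt{2\bar V/\rho}.$$

PROOF. The last two inequalities follow directly from the cost bound. Let $V_\nu=\mathcal L^N_{\mu^\nu}(q^\nu)$, and take $\delta\le1$.

*Late iterations.* Suppose that $q$ satisfies (12a) and $\mathcal L_\mu^N(q)\le\bar V$. Since $\psi$ is Lipschitz and $\psi(q_0)=0$, telescoping gives
$$\max_k\psi(q_k)^2\le C'\|v\|\,\|\psi(q)\|\le C'\mu^{-1/2}.\tag{13}$$
Insert $\eta_k=\mathcal Z(q_k)$ in (12a). By Taylor's formula,
$$|(\Delta\eta)_k|\le C'|v_k|,\qquad|(\Delta^2\eta)_k|\le C'(|u_k|+|v_k|^2+|v_{k+1}|^2),\qquad|\eta_N|\le C'|q_N|.$$
Since $v_0=0$, we have $\max_k|v_k|\le\|u\|$. Hence
$$r|\langle u,\Delta^2\eta\rangle|\le C'r\|u\|^2(1+\|v\|)\le C'.$$
The other terms of $\mathcal A(q,\eta)$ are bounded by $C'$ as well. By (3), it follows that $\mu t_s\sum_k\psi(q_k)^{2-1/m}\le C'$. Together with (13), this bounds the penalty term by $C'\mu^{-1/(4m)}$.

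These bounds are summable along $\mu^\nu$. By (10) and induction, there is therefore an index $\nu_0$, independent of $t_s,r,\rho,\varepsilon$, with the following property: if $V_{\nu_0}\le\frac34\bar V$, then $V_\nu\le\bar V$ for all $\nu\ge\nu_0$.

*Early iterations.* It remains to show that $V_\nu\le\frac34\bar V$ for $\nu\le\nu_0$ when $\delta$ is small. Suppose that this fails for a sequence of $\varepsilon$-runs with $t_s,r,1/\rho,\varepsilon\to0$.

Fix a smooth path $\chi$ that equals $a$ near $t=0$ and $0$ near $t=1$, and sample it on the grid. For $q=q^\nu$ with $\nu\le\nu_0$, condition (12a) with $\eta=q-\chi$ gives
$$\mathcal A(q,q)=\mathcal A(q,\chi)-\mu^\nu\langle\nabla W(q),q-\chi\rangle+\mathcal O(\varepsilon\|\Delta(q-\chi)\|).\tag{14}$$
As $\mathcal A(\chi,\chi)$ and $\nabla W$ are bounded, the right-hand side is at most $C'(1+\sqrt{\mathcal A(q,q)})$. So $\mathcal A(q,q)$ is bounded. Along a subsequence, the piecewise linear interpolants converge weakly in $H^1$ and uniformly to paths $\bar q^\nu$, for all $\nu\le\nu_0$. These paths belong to $\mathcal P$ because $\rho\to\infty$.

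Test (12a) with samples of a smooth function supported in $(0,1)$. The term containing $r$ is $\mathcal O(\sqrt r)$ and the terminal term vanishes, so $\bar q^\nu$ satisfies (4). The same test functions in (12b) give (5), by upper semicontinuity, Fatou's lemma and density. Thus $\bar q^\nu$ is stable.

The right-hand side of (14) converges to
$$\int_0^1\dot{\bar q}^\nu\cdot\dot\chi+\chi^\top Q\bar q^\nu-\mu^\nu\nabla W(\bar q^\nu)\cdot(\bar q^\nu-\chi)\,dt=2\ell(\bar q^\nu),$$
where the equality follows by testing (4) with $\bar q^\nu-\chi$. The penalty terms converge by uniform convergence. Hence the costs converge and the descent inequalities pass to the limit.

So $\bar q^1,\dots,\bar q^{\nu_0}$ is a finite run of Algorithm 1. By Theorem 9 its penalized costs are at most $\frac12\bar V$, a contradiction. The bound on $\psi$ now follows from (13). $\square$

Under the assumptions of Theorem 14, every limit point is feasible at the samples. Its polygonal path enters no obstacle deeper than $\sqrt{2\bar Vt_s}$ and ends within $\sqrt{2\bar V/\rho}$ of the destination.

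## 5 Conclusion

For a velocity-controlled point among separated obstacles, with a descending second-order inner solver, completeness of the penalty method can be secured one obstacle at a time. The product cost already achieves this for convex polytopes and ellipsoids. For smooth obstacles with connected free space and $d\neq4$, a suitable description exists exactly when no obstacle contains an essential path.

The constants come from compactness arguments and are not explicit, and no bound on the work of the inner solver is given. The results do not cover input bounds, large inertia, or nonholonomic vehicles such as the bicycle of [5]. In dimension four, the topological condition is necessary, while sufficiency is proved only when a Morse function as in the proof of Theorem 12(b) exists.

## References

[1] M. Amiri, S. Didari, D. Ataee Tarzanagh, H. Moon, and Y. Kwon. Continuous-time motion planning and steering with global convergence. arXiv:2610.30607, 2026.

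[2] T. Frankel. Manifolds with positive curvature. *Pacific Journal of Mathematics*, 11:165–174, 1961.

[3] J. Hempel. *3-Manifolds*. Princeton University Press, 1976.

[4] B. Hermans, P. Patrinos, and G. Pipeleers. A penalty method based approach for autonomous navigation using nonlinear model predictive control. In *6th IFAC Conference on Nonlinear Model Predictive Control*, 2018. arXiv:1805.02524.

[5] B. Hermans, G. Pipeleers, and P. Patrinos. A penalty method for nonlinear programs with set exclusion constraints. *Automatica*, 127, 2021.

[6] D. E. Koditschek and E. Rimon. Robot navigation functions on manifolds with boundary. *Advances in Applied Mathematics*, 11:412–442, 1990.

[7] R. V. Kohn and P. Sternberg. Local minimisers and singular perturbations. *Proceedings of the Royal Society of Edinburgh A*, 111:69–84, 1989.

[8] H. B. Lawson. The unknottedness of minimal embeddings. *Inventiones Mathematicae*, 11:183–187, 1970.

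[9] C. Liu, C.-Y. Lin, and M. Tomizuka. The convex feasible set algorithm for real time optimization in motion planning. arXiv:1709.00627, 2017.

[10] T. Marcucci, M. Petersen, D. von Wrangel, and R. Tedrake. Motion planning around obstacles with convex optimization. arXiv:2205.04422, 2022.

[11] S. Paternain, D. E. Koditschek, and A. Ribeiro. Navigation functions for convex potentials in a space with convex obstacles. arXiv:1605.00638, 2016.

[12] L. Pries, J. Arrizabalaga, Z. Manchester, and M. Ryll. ADMM-based continuous trajectory optimization in graphs of convex sets. arXiv:2603.11335, 2026.

[13] A. S. Sathya, P. Sopasakis, R. Van Parys, A. Themelis, G. Pipeleers, and P. Patrinos. Embedded nonlinear model predictive control for obstacle avoidance using PANOC. In *European Control Conference*, 2018.

[14] J. Schulman et al. Motion planning with sequential convex optimization and convex collision checking. *International Journal of Robotics Research*, 33:1251–1270, 2014.

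[15] C. T. C. Wall. Geometrical connectivity I. *Journal of the London Mathematical Society (2)*, 3:597–604, 1971.

[16] X. Zhang, A. Liniger, and F. Borrelli. Optimization-based collision avoidance. arXiv:1711.03449, 2017.
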